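# Smoothed Complexity of Coordinate Descent Methods for Nonconvex Optimization with Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized coordinate descent (CD) reaches a point of gradient norm at most $\varepsilon$ after $O(mN)$ block gradient evaluations. Here $m$ is the number of blocks, $N=L\Delta/\varepsilon^2$, $L$ is the Lipschitz constant of the gradient, and $\Delta$ is the initial gap. We study whether a random perturbation of the objective permits a better rate. First, consider any additive perturbation that is independent of the objective and has an $(L/\log N)$-Lipschitz gradient, for example a random linear term of any size. We prove that every randomized algorithm still needs $\Omega(mN/\log^3N)$ block gradients on some objective, provided that each block has dimension at least $C\log^8N$. Hence, when only the gradient is assumed Lipschitz, no smoothed bound that is polynomial in the dimension and the inverse noise level can improve the exponent of $\varepsilon$. Second, we show that the dimension must grow with $N$: in fixed dimension, a random linear term reduces the cost to $O(\log N)$ function values. Finally, we extend the lower bound to convex losses with Lipschitz gradients under the SCAD and MCP penalties, for perturbations that are smaller than the penalty by a logarithmic factor.

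## 1 Introduction

Coordinate descent (CD) is a standard tool for large nonconvex models of the form

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+\phi(x)-h(x),\tag{1}$$

in which $f$ has an $L$-Lipschitz gradient, $\phi$ is convex and block separable, and $h$ is convex. Deng and Lan [5] proved that their randomized coordinate subgradient descent (RCSD) finds an $\varepsilon$-critical point with $O(mL\Delta/\varepsilon^2)$ block gradient evaluations, where $m$ is the number of blocks and $\Delta$ is the initial gap. The bounds for their permuted and accelerated methods have the same dependence on $\varepsilon$.

There are reasons to suspect that the factor $\varepsilon^{-2}$ comes only from degenerate instances. CD converges linearly in the limit on SCAD and MCP penalized least squares [9]. After a generic linear perturbation, a semialgebraic function grows quadratically around its local minimizers [6]. For convex functions, a random perturbation gives the favorable dependence on $\varepsilon$ that otherwise requires strong convexity [4].

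Smoothed analysis [14] makes this suspicion precise. An adversary chooses the objective, a random function $\xi$ of relative size $\sigma$ is added, and the algorithm solves the perturbed problem. Is the cost then $\mathrm{poly}(d,1/\sigma)\log(1/\varepsilon)$, or at least $\mathrm{poly}(d,1/\sigma)\,\varepsilon^{-2+\gamma}$ for some $\gamma>0$?

Our main result is that, under the assumptions of [5], the answer is no. Put $N=L\Delta/\varepsilon^2$, and let $\sigma$ be at most a small absolute constant with $\sigma^2N\ge3\log N$. Let $\xi$ be any random function that is independent of $f$ and has a $\sigma L$-Lipschitz gradient. If the blocks have dimension at least $C(\log N/\sigma)^4$, then every randomized algorithm needs more than

$$\frac m8\left(\frac{\sigma^2N}{\log N}\right)^{1-C\sigma}$$

block gradients on some $f$, even if it knows $\xi$ and $\phi=h=0$. The gradient of $\xi$ may be arbitrarily large, and $\xi$ may couple all the blocks. At $\sigma=1/\log N$ the bound is $\Omega(mN/\log^3N)$, which matches the rate of RCSD up to the logarithms.

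We then show that a lower bound on the dimension is necessary. With access to function values, a random linear term does improve the exponent when $d\le\log N/(6\log\log N)$. We also transfer the lower bound to convex losses with the SCAD and MCP penalties.

The main difficulty is that the perturbation moves the solution to a location that the adversary does not know, so the hard instance must be present everywhere. We achieve this with two ingredients.

- We replace linear coordinates by averages of cosines with random phases. Around any point chosen independently of the phases, such an average behaves like a linear function that nearly vanishes at that point.
- One such coordinate can account for only a limited decrease of the objective. We therefore arrange $O(\log N)$ groups of coordinates into a binary counter with geometrically growing length scales.

**Related work.** The closest lower bound is the worst-case $\Omega(N)$ bound of Carmon, Duchi, Hinder and Sidford [2]. Its proof exhibits a slope of order $\varepsilon$ along a hidden direction, and gives nothing when the perturbation has a larger slope there. Its dimension is also polynomial in $N$, so it does not exclude a bound $\mathrm{poly}(d)\log(1/\varepsilon)$. Worst-case hardness in low dimension is studied in [1, 8, 15], and for quadratic programs in [7]. Smoothed hardness of Nash equilibria [3] follows from hardness at inverse polynomial accuracy. That route is closed here, because RCSD reaches such accuracy in polynomial time. We are not aware of a published query lower bound for stationary points that withstands noise much larger than $\varepsilon$ in every direction.

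We borrow the notion of a zero-chain from [2], and the use of hidden random directions and independent copies from [2, 16]. Cosines with random phases are familiar as random Fourier features [12]. Counters with geometrically scaled weights are classical in lower bounds for local improvement [10, 13].

**Outline of the paper.** Section 2 describes the model and recalls the rate of RCSD. Section 3 constructs the counter. Section 4 composes it with random features and proves that the result withstands perturbations. Section 5 establishes the main theorem. Section 6 treats low dimension, Section 7 treats sparsity-inducing penalties, and Section 8 concludes.

## 2 Notations and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. Norms are Euclidean. A vector $x\in\mathbb R^d$ has blocks $x_i\in\mathbb R^{d_i}$, $i\in[m]$, and scalar coordinates $x^{(l)}$. The gradient with respect to $x_i$ is $\nabla_i$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

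Until Section 7 we take $\phi=h=0$. A point $x$ is *$\varepsilon$-stationary* for $F$ if $\|\nabla F(x)\|\le\varepsilon$. (In [5] the accuracy parameter bounds the squared norm.) Throughout, $N=L\Delta/\varepsilon^2\ge2$ and $0<\sigma\le1$. The model is as follows.

1. The objective $f$ belongs to the class $\mathcal F(L,\Delta,\sigma)$ of $L$-smooth functions with
$$f(x)\ge f(0)-\Delta+2\sigma L\|x\|^2\qquad\text{for all }x.$$
The growth term keeps the perturbed problem bounded below.
2. A *$\sigma$-perturbation* is any $\sigma L$-smooth function $\xi:\mathbb R^d\to\mathbb R$. Examples are $\langle c,x\rangle+\frac12x^TWx$, with $c$ arbitrary and $W$ symmetric of norm at most $\sigma L$.
3. An algorithm may be randomized, has unlimited computing power, and knows $\xi$. A *query* $(i,x)$ returns $\nabla_if(x)$. The algorithm *succeeds* if its output is $\varepsilon$-stationary for $F=f+\xi$.

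The following upper bound is a special case of the analysis in [5, Theorem 3].

**Proposition 1.** *Let $f\in\mathcal F(L,\Delta,\sigma)$, and let $\xi$ be a random $\sigma$-perturbation with $\mathbb E\|\nabla\xi(0)\|^2\le6\sigma L\Delta$. Run RCSD on $F$ from $0$, with uniform sampling and step size $1/(2L)$. A uniformly chosen one of the first $\lceil32mN\rceil$ iterates is $\varepsilon$-stationary with probability at least $3/4$.*

*Proof.* We have $F(x)-F(0)\ge-\Delta+\frac32\sigma L\|x\|^2-\|\nabla\xi(0)\|\|x\|$, so $\mathbb E[F(0)-\inf F]\le2\Delta$. Since $F$ is $2L$-smooth, a step from $x$ lowers $F$ by at least $\|\nabla F(x)\|^2/(4mL)$ in expectation. The chosen iterate therefore has $\mathbb E\|\nabla F\|^2\le\varepsilon^2/4$. Apply Markov's inequality. ∎

We will use Hoeffding's inequality in the following form. If $Z_1,\dots,Z_k\in[-1,1]$ are independent with mean zero and $u>0$, then

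$$\Pr\Big[\tfrac1k\textstyle\sum_lZ_l\ge u\Big]\le e^{-ku^2/2}.\tag{2}$$

## 3 A Multiscale Chain Function

In this section we construct a deterministic function $G$ of about $2^{J+1}$ variables, of which only $2J$ matter near any given point. It will be subtracted from a quadratic, so descent increases $G$.

Fix an integer $J\ge1$ and $\eta\in(0,1/15]$, and put

$$R_j=(2+15\eta)^j,\qquad\beta_j=\eta R_{j-1},\qquad r_j=\sqrt{\beta_j/72},\qquad M_j=R_{j-1}+5\beta_j.$$

The common ratio of the sequences $R_j$, $\beta_j$ and $r_j^2$ lies in $[2,3]$.

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Let

$$p(s)=\int_{-\infty}^s\chi(u+2)\chi(3-u)\,du.$$

Then $0\le p\le5$ and $0\le p'\le1$. Moreover, $p=0$ on $(-\infty,-2]$ and $p'=1$ on $[-1,2]$.

Take the complete binary tree with its root at level $J$ and its leaves at level $0$. An internal node $v$ has children $v0$ and $v1$, and carries two real variables $s_v$ and $t_v$. The *level* of these variables is the level of $v$.

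For a leaf, set $G_v=0$ and $D_v=1$. For a node $v$ of level $j\ge1$, write $s=s_v$ and $t=t_v$, and set

$$\begin{aligned}
X_v&=G_{v0}+\beta_jD_{v0}\,p(s),\qquad Y_v=G_{v1}+\beta_jD_{v1}\,p(t),\qquad D_v=\chi(t-1),\\
G_v&=\big(1-\chi(s-2)\big)X_v+\chi(s-2)M_j+\beta_j\,p(s-3)+\chi(s-4)Y_v.
\end{aligned}\tag{3}$$

The quantity $D_v$ reports that the subtree of $v$ is finished. When the left subtree is finished, $s_v$ is pushed upward, which switches the left subtree off and the right subtree on. When the right subtree is finished, $t_v$ is pushed upward.

Let $G$ be the function at the root. Order the variables below each node $v$ recursively: those of $v0$, then $s_v$, then those of $v1$, then $t_v$. This gives a list $z_1,\dots,z_T$ with $T=2^{J+1}-2$, and $z_T$ is the $t$-variable of the root.

Call $1-\chi(s_v-2)$ and $\chi(s_v-4)$ the *gates* of the edges from $v$ to $v0$ and to $v1$. Let $W_v\in[0,1]$ be the product of the gates between the root and $v$. Differentiating (3) gives

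$$\frac{\partial G}{\partial s_v}=W_v\Big[\chi'(s-2)(M_j-X_v)+\big(1-\chi(s-2)\big)\beta_jD_{v0}\,p'(s)+\beta_j\,p'(s-3)+\chi'(s-4)Y_v\Big],\tag{4}$$

$$\frac{\partial G}{\partial t_v}=W_v\Big[\chi(s-4)\beta_jD_{v1}\,p'(t)+\beta_{j+1}\,p_v\,\chi'(t-1)\Big].\tag{5}$$

Here $p_v\in[0,5]$ is the value of $p$ that multiplies $D_v$ in the formula for the parent of $v$, and $p_v=0$ at the root.

Given $z\in\mathbb R^T$, the *active path* starts at the root and moves from $v$ to $v0$ if $s_v<7/2$, and to $v1$ otherwise. The $2J$ variables on this path are *active*. The *force* on a variable $z_q$ of level $j$ is

$$a_q=r_j^{-2}\,\partial G/\partial z_q.$$

**Lemma 2.** *At every $z\in\mathbb R^T$:*

1. *$0\le G\le R_J$, and $0\le a_q\le216/\eta$ for all $q$.*
2. *In a neighborhood of $z$, the function $G$ depends only on the variables that are active at $z$.*
3. *If $z_q$ and $z_{q'}$ have levels $j\le j'$, then $|\partial^2G/\partial z_q\partial z_{q'}|\le C_0R_j$, where $C_0$ is an absolute constant.*

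*Proof.* We show by induction that $0\le G_v\le R_j$ at level $j$. This holds at the leaves. The induction hypothesis gives $X_v,Y_v\in[0,M_j]$, and hence $0\le G_v\le2M_j+5\beta_j=R_j$.

It follows that every term in (4) and (5) is nonnegative. The factors $\chi'(s-2)$ and $\chi'(s-4)$ are never both nonzero, so (4) is at most $2M_j+2\beta_j\le3R_{j-1}$. Similarly, (5) is at most $\beta_j+10\beta_{j+1}\le31\beta_j\le3R_{j-1}$. Since $3R_{j-1}/r_j^2=216/\eta$, part 1 follows.

If each $s_v$ on the active path changes by less than $1/2$, every gate leading off the path stays zero. In (3), that gate multiplies both the $G$ and the $D$ of the child. This proves part 2.

For part 3, let $v_J,\dots,v_1$ be the internal nodes of the active path. Unrolling (3) near $z$ gives

$$G=\sum_{n=1}^JW_{v_n}E_n,$$

where $E_n$ is the formula for $G_{v_n}$ with the $G$-functions of both children replaced by zero. Near $z$, the term $E_n$ depends only on $s_{v_n}$, $t_{v_n}$ and, if $n\ge2$, $t_{v_{n-1}}$. Its derivatives of order zero, one and two are $O(R_n)$.

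The product $W_{v_n}$ consists of factors in $[0,1]$ that depend on distinct variables of levels above $n$. A second partial derivative acts on at most two of these factors. Hence every second partial derivative of $W_{v_n}E_n$ is $O(R_n)$. A variable of level $j$ occurs only in the terms with $n\le j+1$, and $\sum_{n\le j+1}R_n\le6R_j$. ∎

The next lemma shows that the variables can be discovered only one at a time.

**Lemma 3.** *If $q\ge2$, $z_{q-1}<1$ and $z_q<1$, then $\partial G/\partial z_q=0$.*

*Proof.* Let $z_q$ belong to a node $v$ of level $j$.

Suppose that $z_q=s_v$. Then (4) reduces to $W_v\beta_jD_{v0}\,p'(s_v)$. If $j\ge2$, then $z_{q-1}=t_{v0}$, so $D_{v0}=0$. If $j=1$, then $z_{q-1}=s_u$, where $u$ is the lowest ancestor that has $v$ in its right subtree. In that case $W_v$ contains the factor $\chi(s_u-4)=0$.

Suppose that $z_q=t_v$. Then (5) reduces to $W_v\chi(s_v-4)\beta_jD_{v1}\,p'(t_v)$. If $j\ge2$, then $z_{q-1}=t_{v1}$, so $D_{v1}=0$. If $j=1$, then $z_{q-1}=s_v$, so $\chi(s_v-4)=0$. ∎

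We say that $z_q$ *lags* if

$$a_q\ge12(z_q+1).\tag{6}$$

Thus a lagging variable is small compared with the force on it. The threshold is the same at every level, which will let us treat all length scales by one argument.

**Lemma 4.** *If $z_T\le2$, then some active variable lags.*

*Proof.* Suppose that no active variable lags. Since forces are nonnegative, every active variable exceeds $-1$. Moreover, an active variable of level $j$ with $z_q\le5$ must have $a_q<72$, that is, $\partial G/\partial z_q<\beta_j$.

We prove by induction on the level that every node $v$ on the active path with $W_v=1$ has $D_v=1$, and has $t_v>2$ if it is internal. This is clear for a leaf. Let $v$ have level $j\ge1$.

If $-1<s_v\le2$, the path continues to $v0$ and $W_{v0}=1$, so $D_{v0}=1$. The second term of (4) then equals $\beta_j$, a contradiction. If $2\le s_v\le5$, the third term of (4) equals $\beta_j$, again a contradiction.

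Hence $s_v>5$. The path continues to $v1$ and $W_{v1}=1$, so $D_{v1}=1$. If $t_v\le2$, the first term of (5) equals $\beta_j$, a contradiction. Therefore $t_v>2$ and $D_v=1$.

At the root this gives $z_T>2$. ∎

## 4 Random Features and Stability under Perturbation

We now substitute a random function of $x$ for each variable of $G$. Put

$$\tau=\eta/1000,\qquad k=\big\lceil2^{14}\tau^{-4}\ell^3\big\rceil,$$

where $\ell$ is any number with $\ell\ge\max\{J,\log(1/\tau)\}$. In particular $\ell\ge13$.

Assume that $d_i\ge2Jk$ for all $i$. In each block, reserve $2J$ disjoint sets of $k$ coordinates, called *registers*. For each level, one register is shared by all the $s$-variables of that level, and another by all the $t$-variables.

Let $i\in[m]$, and let the variable with index $q\in[T]$ have level $j$ and register $I$ in block $i$. Define the *feature*

$$z_{i,q}(x)=\frac1{\tau k}\sum_{l\in I}\cos\Big(\frac{\tau\sqrt k}{r_j}\,x^{(l)}+\varphi_{i,q,l}\Big).\tag{7}$$

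All phases $\varphi_{i,q,l}$ are independent and uniform on $[0,2\pi)$. The normalized hard instance is

$$f_0(x)=\tfrac12\|x\|^2-H(x),\qquad H(x)=\sum_{i=1}^mG\big(z_{i,1}(x),\dots,z_{i,T}(x)\big).$$

For a feature $z$ of level $j$, write $r_z=r_j$, and let $a_z(x)$ be the force on the corresponding variable. Differentiating (7) gives

$$|z|\le1/\tau,\qquad r_z\|\nabla z\|\le1,\qquad r_z^2\|\nabla^2z\|\le\tau.\tag{8}$$

In fact $r_z^2\|\nabla z\|^2$ is the average of the squared sines of the $k$ angles in (7). At every $x$, each register holds exactly one active feature, and

$$\nabla H(x)=\sum_{z\text{ active at }x}a_z(x)\,r_z^2\,\nabla z(x).\tag{9}$$

**Lemma 5.** *For all values of the phases, $0\le H\le mR_J$, and $f_0$ is $C^\infty$ and $(C_1/\eta)$-smooth. Here $C_1\ge10^4$ is an absolute constant.*

*Proof.* Only the smoothness constant needs proof. The Hessian of $H$ is block diagonal, and each block has the form

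$$\sum_za_zr_z^2\nabla^2z+\sum_{z,z'}\frac{\partial_z\partial_{z'}G}{r_zr_{z'}}\,(r_z\nabla z)(r_{z'}\nabla z')^T.$$

The sums run over the active features of that block, which occupy disjoint registers. By (8) and Lemma 2, the first sum has norm at most $216\tau/\eta<1$.

The vectors $r_z\nabla z$ are orthogonal and have norm at most $1$. For levels $j\le j'$, the coefficient in the second sum has absolute value at most

$$\frac{C_0R_j}{r_jr_{j'}}\le\frac{216C_0}\eta\cdot\frac{r_j}{r_{j'}}\le\frac{216C_0}\eta\,2^{-(j'-j)/2}.$$

There are two active features per level. The symmetric coefficient matrix therefore has absolute row sums $O(1/\eta)$, and these bound its norm. ∎

### Stationary points of the perturbed problem

The next lemma is the main step. It holds for all points $x$ simultaneously, and it puts no bound on the size of $\nabla\xi$.

**Lemma 6.** *Fix a $\frac14$-smooth function $\xi$, and let*

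$$\varepsilon_0=\frac{r_1}{32}\sqrt{\frac m{2J}}.$$

*With probability at least $1-2^{-\ell-1}$ over the phases, every $x$ that has $z_{i,T}(x)\le2$ in at least $m/2$ blocks satisfies $\|\nabla f_0(x)+\nabla\xi(x)\|>\varepsilon_0$.*

*Proof.* Put $\Phi=\frac12\|\cdot\|^2+\xi$, $n=\lceil m/(2J)\rceil$ and $\delta=r_1/(64Jr_J)$.

*Step 1: freezing the forces gives a convex function.* Choose at most one feature from each register, with coefficients $c_z\in[0,1/(4\tau)]$. By (8), the function $\sum_zc_zr_z^2z$ is $\frac14$-smooth. Hence

$$\Phi-\sum_zc_zr_z^2z\quad\text{is }\tfrac12\text{-strongly convex and }\tfrac32\text{-smooth}.\tag{10}$$

*Step 2: a finite set of reference points.* A *pattern* selects one feature from each register, marks $n$ of the selected features, and gives each unmarked selected feature a coefficient $c_z\in\delta\mathbb Z\cap[0,1/(4\tau)]$. For each pattern define

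$$\Psi=\Phi-\sum_{z\text{ selected, unmarked}}c_zr_z^2z,\qquad\hat x=\operatorname*{argmin}\Psi.$$

The minimizer exists and is unique by (10). Call a marked feature $z$ *typical* if

$$z(\hat x)\ge-\tfrac12\qquad\text{and}\qquad r_z^2\|\nabla z(\hat x)\|^2\ge\tfrac14.\tag{11}$$

For a fixed pattern, $\hat x$ does not depend on the phases of the marked features. Condition on all the other phases. The angles of the marked features at $\hat x$ are then independent and uniform modulo $2\pi$. By (2) and the identity $\sin^2u=(1-\cos2u)/2$, the marked features are atypical independently, each with probability at most

$$e^{-k\tau^2/8}+e^{-k/8}\le2e^{-k\tau^2/8}.$$

A union bound over subsets shows that more than $\tau^2n/64$ of them are atypical with probability at most

$$4^ne^{-k\tau^4n/512}\le4^ne^{-32\ell^3n}.$$

We next count patterns. Since $r_J/r_1\le2^J$, we have $1/(4\tau\delta)\le16\ell\,2^{2\ell}\le2^{3\ell}$. Each register therefore offers at most $2^J(2+2^{3\ell})\le2^{5\ell}$ choices. There are $2Jm\le4\ell^2n$ registers, so there are at most $2^{20\ell^3n}$ patterns.

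Consequently, with probability at least $1-2^{-\ell-1}$, every pattern has at most $\tau^2n/64$ atypical marked features. We assume this event from now on.

*Step 3: comparison with a reference point.* Suppose that $x$ has $z_{i,T}(x)\le2$ in at least $m/2$ blocks, and that $\|\nabla\Phi(x)-\nabla H(x)\|\le\varepsilon_0$. By Lemma 4, each of these blocks has a lagging active feature. Hence there is a set $S$ of $n$ lagging active features of one common level. Let $r\ge r_1$ be their common value of $r_z$.

Consider the pattern that selects the features active at $x$, marks $S$, and rounds each other force $a_z(x)$ down to a multiple of $\delta$. Let $\Psi$ and $\hat x$ belong to this pattern. Define

$$b_z=a_z(x)+\tfrac1{16}\quad(z\in S),\qquad U=r^2\sum_{z\in S}b_z\,z.$$

By Lemma 2, $\frac1{16}\le b_z\le1/(4\tau)$. Thus (10) applies to $V=\Psi-U$. By (8), (9), the disjointness of the registers and $m\le2Jn$,

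$$\|\nabla V(x)\|\le\varepsilon_0+\delta r_J\sqrt{2Jm}+\frac{r\sqrt n}{16}\le\Big(\frac1{32}+\frac1{32}+\frac1{16}\Big)r\sqrt n=\frac{r\sqrt n}8.$$

Strong convexity of $V$ now gives

$$V(x)\le\min V+\|\nabla V(x)\|^2\le\min V+r^2n/64.$$

Since $\nabla V(\hat x)=-\nabla U(\hat x)$, smoothness of $V$ gives

$$\min V\le V(\hat x)-\tfrac13\|\nabla U(\hat x)\|^2.$$

Combining these two bounds with $\Psi(x)\ge\Psi(\hat x)$, we obtain

$$U(\hat x)+\tfrac13\|\nabla U(\hat x)\|^2-U(x)\le r^2n/64.$$

The features in $S$ occupy disjoint registers, so after division by $r^2$ this reads

$$\sum_{z\in S}b_z\Big[z(\hat x)+\tfrac13b_z\,r^2\|\nabla z(\hat x)\|^2-z(x)\Big]\le\frac n{64}.\tag{12}$$

For a typical $z$, relations (11) and (6) show that the bracket is at least

$$-\tfrac12+\tfrac1{12}a_z(x)-z(x)\ge\tfrac12.$$

The corresponding term is therefore at least $1/32$. For an atypical $z$, relation (8) shows that the term is at least $-1/(2\tau^2)$. Hence the left side of (12) is at least

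$$\frac n{32}-\frac{\tau^2n}{64}\Big(\frac1{32}+\frac1{2\tau^2}\Big)=\frac{3n}{128}-\frac{\tau^2n}{2048}>\frac n{64},$$

a contradiction. ∎

### Progress of an algorithm

**Lemma 7.** *Fix an algorithm, chosen independently of the phases, that makes at most $mT/4$ queries to $f_0$. With probability at least $1-2^{-\ell-1}$, its output $x$ has $z_{i,T}(x)<1$ in at least $m/2$ blocks.*

*Proof.* Fix a block $i$. Condition on the random choices of the algorithm and on the phases of the other blocks. Queries to other blocks then reveal nothing about the remaining phases.

Consider a simulated run in which the $q$-th query to block $i$ is answered as if the features $z_{i,q'}$ with $q'>q$ were identically zero. Let $y^q$ be the point of that query, or the output if the run ends after exactly $q-1$ queries to block $i$. Whether $y^q$ exists, and its value, depend only on the phases of $z_{i,1},\dots,z_{i,q-1}$. By (2), with probability at least $1-T^2e^{-k\tau^2/2}$,

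$$z_{i,q'}(y^q)<1\qquad\text{whenever }y^q\text{ exists and }q\le q'\le T.\tag{13}$$

These strict inequalities persist near $y^q$. By Lemma 3, moving the variables with index above $q$ to zero does not change $G$ there. So under (13) all the simulated answers are correct, and the simulated run equals the true run. If block $i$ receives fewer than $T$ queries, the output is some $y^q$ with $q\le T$, and hence $z_{i,T}(x)<1$.

At most $m/4$ blocks receive $T$ or more queries. By Markov's inequality, the probability that (13) fails in more than $m/4$ blocks is at most $4T^2e^{-k\tau^2/2}\le2^{-\ell-1}$. ∎

## 5 Smoothed Complexity of Coordinate Methods

Rescaling the instance of Section 4 gives the main result.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Suppose that*

$$\sigma\le1/C,\qquad\sigma^2N\ge3\log N,\qquad d_i\ge C(\log N/\sigma)^4\quad\text{for all }i\in[m].$$

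*Then there is a random $C^\infty$ function $f\in\mathcal F(L,\Delta,\sigma)$, of the form $f=2\sigma L\|\cdot\|^2-\widetilde H$ with $0\le\widetilde H\le\Delta$, for which the following holds. For every fixed $\sigma$-perturbation $\xi$, every algorithm that makes at most*

$$\frac m8\left(\frac{\sigma^2N}{\log N}\right)^{1-C\sigma}\tag{14}$$

*queries succeeds with probability at most $1/N$.*

*Consequently, for every distribution of $\sigma$-perturbations and every algorithm with this budget, there is a fixed $f\in\mathcal F(L,\Delta,\sigma)$ on which the probability of success, over the perturbation and the algorithm, is at most $1/N$.*

*Proof.* Set $C=60C_1$, $\eta=4C_1\sigma$, $\ell=\log N$ and $B=\sigma^2N/\log N$. Then $\eta\le1/15$ and $B\ge3$. Let $J$ be the largest integer with $R_J\le B$.

We have $1\le J\le\ell$ and $1/\tau\le1/\sigma\le N$, so $\ell$ is admissible in Section 4. Also $2Jk\le2^{16}(\ell/\sigma)^4\le d_i$, so the registers fit in the blocks.

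Let $\mu=4\sigma L$ and $\rho=\varepsilon/(\mu\varepsilon_0)$, and define

$$f(x)=\mu\rho^2f_0(x/\rho),\qquad\widetilde H(x)=\mu\rho^2H(x/\rho).$$

By Lemma 5, $f$ has smoothness constant $\mu C_1/\eta=L$. Since $\varepsilon_0^2=\eta m/(147456J)$ and $JR_J\le\sigma^2N$,

$$0\le\widetilde H\le\frac{\varepsilon^2mR_J}{\mu\varepsilon_0^2}=\frac{9216}{C_1}\cdot\frac{JR_J}{\sigma^2N}\,\Delta\le\Delta.$$

In particular $f(0)\le0$ and $f(x)\ge2\sigma L\|x\|^2-\Delta$, so $f\in\mathcal F(L,\Delta,\sigma)$.

For a $\sigma$-perturbation $\xi$, the function $\xi_0(y)=\xi(\rho y)/(\mu\rho^2)$ is $\frac14$-smooth. A point $x$ is $\varepsilon$-stationary for $f+\xi$ exactly when $x/\rho$ is $\varepsilon_0$-stationary for $f_0+\xi_0$. By Lemmas 6 and 7, an algorithm with at most $mT/4$ queries succeeds with probability at most $2^{-\ell}=1/N$.

It remains to bound $T$. We have $R_{J+1}>B$ and $\log(2+15\eta)\le1+11\eta$. Therefore

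$$T\ge2^J\ge\tfrac12B^{1/(1+11\eta)}\ge\tfrac12B^{1-C\sigma},$$

and $mT/4$ is at least (14).

The distribution of $f$ does not depend on $\xi$. The last assertion follows by averaging over $\xi$ and exchanging the order of integration. ∎

**Corollary 9.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $N$. Let $\sigma=1/\log N$, and fix any distribution of $\sigma$-perturbations. Consider an algorithm that succeeds with probability at least $1/2$ for every $f\in\mathcal F(L,\Delta,\sigma)$.*

1. *If all $d_i\ge C\log^8N$, the algorithm needs at least $c\,mN/\log^3N$ block gradients.*
2. *If the blocks are single coordinates and $d\ge C\log^8N$, it needs at least $c\,dN/\log^{11}N$ partial derivatives.*

*Proof.* Part 1 follows from (14), because $N^{-C\sigma}=2^{-C}$. For part 2, group the coordinates into $\lfloor d/\lceil C\log^8N\rceil\rfloor$ blocks of dimension at least $C\log^8N$. Each partial derivative can be read from one block gradient, so part 1 applies. ∎

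**Remark 10.** When $\mathbb E\|\nabla\xi(0)\|^2\le6\sigma L\Delta$, Proposition 1 and Corollary 9 determine the smoothed complexity up to logarithmic factors, and RCSD attains it. Taking $m=1$ and $d=\lceil C\log^8N\rceil$ rules out every bound of the form $\mathrm{poly}(d,1/\sigma)N^{1-\gamma}$ with $\gamma>0$.

The proof of Lemma 7 shows that the simulated and the true $i$-th summands of $H$ agree in a neighborhood of each query to block $i$. For $m=1$, the lower bound therefore holds even if a query returns the value of $f$ and all of its derivatives.

## 6 Smoothed Complexity in Low Dimension

The hypothesis on the dimension cannot simply be removed. To see this, we combine a quantitative form of Alexandrov's theorem with the usual analysis of branch and bound under quadratic growth (see [11]).

**Proposition 11.** *Let $f\in\mathcal F(L,\Delta,\sigma)$ and $\xi(x)=-\langle c,x\rangle$, where $c$ is uniform on $[-b,b]^d$ and $b=\sqrt{\sigma L\Delta/d}$. With probability at least $3/4$, an $\varepsilon$-stationary point of $F=f+\xi$ can be found from*

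$$O\Big(\big(10d^2/\sqrt\sigma\big)^d\log(dN/\sigma)\Big)$$

*function values.*

*Proof.* Put $D=\sqrt{\Delta/(\sigma L)}$. Since $\|c\|\le\sqrt{\sigma L\Delta}$, the growth condition places every global minimizer of $F$ in $K=[-D,D]^d$.

The function $\Gamma(c)=\max_{x\in K}\{\langle c,x\rangle-f(x)\}$ is convex. For almost every $c\in[-b,b]^d$ it is differentiable, and its gradient is the minimizer $x^*$ of $F$. On each line parallel to a coordinate axis, its second derivative is a measure of mass at most $2D$.

Let $A=8dD/b$. By the Hardy–Littlewood maximal inequality, the points of such a line that lie in an interval of mass greater than $A$ times its length form a set of measure at most $4D/A$. Hence, with probability at least $1-2dD/(Ab)=3/4$,

$$\Gamma(c+te_l)\le\Gamma(c)+t\langle x^*,e_l\rangle+\tfrac12At^2\qquad\text{for all }t\in\mathbb R,\ l\in[d].$$

By convexity, $\Gamma(c+u)\le\Gamma(c)+\langle x^*,u\rangle+\frac12dA\|u\|^2$ for all $u$. On the other hand, $\Gamma(c+u)\ge\langle u,x\rangle-F(x)$ for $x\in K$. Optimizing over $u$ gives

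$$F(x)\ge F(x^*)+\|x-x^*\|^2/(2dA)\qquad(x\in K).\tag{15}$$

Start with the single cube $K$. In a round with cubes of half-width $w$, evaluate $F$ at their centers. Keep the cubes whose value is within $Ldw^2/2$ of the smallest value, and split each of them into $2^d$ equal cubes.

A cube containing $x^*$ is always kept, because $\nabla F(x^*)=0$. Thus the best center has value at most $F(x^*)+Ldw^2/2$, and every kept center has value at most $F(x^*)+Ldw^2$. By (15), the kept centers lie within $wd\sqrt{2AL}$ of $x^*$. The next round therefore has at most

$$\big(2+2d\sqrt{2AL}\big)^d\le\big(10d^2/\sqrt\sigma\big)^d$$

cubes. The best center satisfies $\|\nabla F\|^2\le L^2dw^2$, so $O(\log(dN/\sigma))$ rounds suffice. ∎

For fixed $d$ and $\sigma$ this cost is $O(\log N)$. For $\sigma=1/\log N$ and $d\le\log N/(6\log\log N)$ it is $O(\sqrt N)$. Thus, for algorithms that also see function values, the dimension needed for the lower bound with $m=1$ lies between the orders $\log N/\log\log N$ and $\log^8N$.

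## 7 Application to Sparsity-Inducing Penalties

Let $\psi=\phi-h$ be the SCAD or MCP penalty with parameters $\lambda$ and $\theta$. Then $\phi=\lambda\|\cdot\|_1$, and $h$ is convex and $\nu$-smooth, where $\nu=1/(\theta-1)$ for SCAD and $\nu=1/\theta$ for MCP.

The penalty agrees with a quadratic $Q$ of Hessian $-\nu I$ on a cube of half-width $\lambda/(2\nu)$. This cube is $[\lambda,\theta\lambda]^d$ for SCAD and $[0,\theta\lambda]^d$ for MCP. Let $\bar x$ be its center. We call $x$ *$\varepsilon$-critical* if

$$\operatorname{dist}\big(0,\ \nabla f(x)+\nabla\xi(x)+\partial\phi(x)-\nabla h(x)\big)\le\varepsilon.$$

**Corollary 12.** *Let $\lambda/\varepsilon$ be sufficiently large, put $\sigma=1/\log(\lambda/\varepsilon)$, and assume that all $d_i\ge16C\log^8(\lambda/\varepsilon)$. Fix any distribution of $\sigma\nu$-smooth perturbations $\xi$ with $\|\nabla\xi(\bar x)\|\le\sigma\lambda$. Suppose that an algorithm finds an $\varepsilon$-critical point of $f+\psi+\xi$ with probability at least $1/2$ for every convex, $2\nu$-smooth loss $f$ such that $f+\psi+\xi$ is almost surely level-bounded. Then it needs*

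$$\Omega\left(\frac{m\,(\lambda/\varepsilon)^2}{\log^5(\lambda/\varepsilon)}\right)$$

*block gradients of $f$.*

*Proof.* Apply Theorem 8 with $L=\nu$ and $\Delta=\sigma^2\lambda^2/(64\nu)$, so that $N=(\sigma\lambda/(8\varepsilon))^2$. Its hypotheses hold, and (14) has the stated order. Let $\tilde f=2\sigma\nu\|\cdot\|^2-\widetilde H$ be the resulting function, and put

$$f(x)=\tilde f(x-\bar x)-Q(x).$$

The Hessian of $f$ lies between $0$ and $2\nu I$. The function $\omega=\psi-Q$ is convex and vanishes on the cube, so it is nonnegative. We have

$$f+\psi+\xi=\tilde f(\cdot-\bar x)+\xi+\omega,$$

and this function is level-bounded.

If $x$ is $\varepsilon$-critical, there is $u\in\partial\omega(x)$ with

$$\big\|4\sigma\nu(x-\bar x)-\nabla\widetilde H(x-\bar x)+\nabla\xi(x)+u\big\|\le\varepsilon.$$

Since $\bar x$ minimizes $\omega$, we have $\langle u,x-\bar x\rangle\ge0$. Since $\widetilde H$ is $2\nu$-smooth with values in $[0,\Delta]$, we have $\|\nabla\widetilde H\|\le2\sqrt{\nu\Delta}=\sigma\lambda/4$. Finally, $N\ge1$ gives $\varepsilon\le\sigma\lambda/8$. Taking the inner product with $x-\bar x$ yields

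$$3\sigma\nu\|x-\bar x\|\le\varepsilon+\frac{\sigma\lambda}4+\sigma\lambda<\frac{3\sigma\lambda}2.$$

So $x$ lies in the interior of the cube, and $u=0$. Hence $x-\bar x$ is $\varepsilon$-stationary for $\tilde f+\xi(\bar x+\cdot)$. A query to $f$ can be answered with one query to $\tilde f$, so Theorem 8 applies. ∎

## 8 Conclusion

For objectives with Lipschitz gradients and blocks of polylogarithmic dimension, the rate $O(mL\Delta/\varepsilon^2)$ of RCSD remains optimal up to logarithms under every independent additive perturbation of curvature at most $L/\log N$. The exponent of $\varepsilon$ also persists for convex losses with the SCAD and MCP penalties, under the perturbations allowed in Corollary 12.

The result has three limits. First, the finest features oscillate on a scale that tends to zero with $\varepsilon$, so the theorem does not cover losses with a fixed bound on the third derivative, such as least squares or logistic loss. Second, it does not cover perturbations that depend on the objective. Third, for $\mu$-weakly convex objectives with $\mu\ll L$, it applies with $L$ replaced by $\mu$, but it does not show that the further factor $\sqrt{L/\mu}$ in the accelerated proximal point method of [5] is necessary under perturbation.

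## References

[1] S. Bubeck and D. Mikulincer. How to trap a gradient flow. COLT, 2020.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[3] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56, 2009.

[4] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[5] Q. Deng and C. Lan. Efficiency of coordinate descent methods for structured nonconvex optimization. arXiv:1909.00918, 2019.

[6] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[7] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. STOC, 2024.

[8] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

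[9] Y. Jiao, D. Li, M. Liu and X. Lu. Coordinate descent for MCP/SCAD penalized least squares converges linearly. arXiv:2109.08850, 2021.

[10] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. NIPS, 2011.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[13] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. STOC, 2008.

[14] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[15] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
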